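# Least Squares Is Rate-Optimal for Every Convex Constraint on a Majority Vote, up to the Cost of Selecting One Voter

Claude

*Autonomous unpublished manuscript*

**Abstract** Prior knowledge about $n$ bounded voters can be imposed on a weighted majority vote by restricting its weights to a set $W$. The smallest worst-case quadratic regret achievable from $m$ examples is known for special sets, such as the simplex or the sparse vectors. We determine it for every convex $W$, up to universal constant factors and an additive term $\ln(2n)/m$, and show that constrained least squares attains it in the same sense. The worst case is taken over the distribution and over voters fixed before the sample is drawn. For nonconvex $W$, the same formula holds up to a further factor $\ln(2m)$, which is not needed in fixed-design Gaussian regression. We evaluate the formula for all symmetric separable convex constraints. For the $\mathbf P$-aligned votes of the algorithm P-MinCq, the minimax regret is of order $\sum_j\min\{1/m,P_j/\sqrt m\}$, with no additive term.

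## 1 Introduction

A weighted majority vote predicts with the sign of a linear combination of voters. In the PAC-Bayesian analysis of such votes, the $C$-bound (Lacasse et al., 2007) controls the error through two moments of the margin, and MinCq (Laviolette et al., 2011) turns this bound into a quadratic program. Bellet et al. (2014) observed that some voters are often trusted more than others before any data are seen. Their algorithm P-MinCq encodes this belief by capping the weight of each voter. Their guarantees do not depend on the caps, which leaves two questions open. How much does a given a priori constraint help? And is a quadratic program the best way to use it?

For the quadratic loss, these questions belong to the theory of aggregation (Nemirovski, 2000), which has treated them one family of constraints at a time. Tsybakov (2003) found the optimal rates for model selection, convex aggregation and linear aggregation. Rigollet and Tsybakov (2011) and Wang et al. (2011) added sparse vectors and $\ell_q$-balls with $q\le1$. Bellec (2018) and Peng (2026) study the aggregation of affine estimators. Lecué (2013) proved that least squares is optimal for convex aggregation.

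For general sets, the known upper and lower bounds do not meet. Upper bounds for least squares involve localized Gaussian or Rademacher averages (Bartlett et al., 2005). For given voters and a well-specified model, the minimax risk is instead governed by local entropy (Neykov, 2023), which can be much smaller. Least squares is in fact far from minimax on some convex sets (Chatterjee, 2014). General optimality results have required either a very high confidence level or the assumption that entropy and Gaussian averages agree (Lecué and Mendelson, 2013). The lower bound of Liang et al. (2015) is a difference of two complexities, and it restricts the range of the estimator.

We show that this gap closes when the worst case is taken over the voters, as it is in the definition of aggregation rates. To each constraint $W$ we attach a critical radius $r_m(W)$. For every convex $W$ we prove
$$\text{minimax regret}+\tau\ \asymp\ \text{worst-case regret of least squares}+\tau\ \asymp\ r_m(W)^2+\tau,$$
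where $\tau=\ln(2n)/m$ is the classical cost of selecting one voter. No symmetry or entropy condition is assumed. The lower bound holds even if the regression function is itself an admissible vote and the learner knows the marginal distribution. Thus, above the level $\tau$, misspecification costs at most a constant factor, and leaving the constraint set gains at most a constant factor.

The upper bound uses standard techniques, and the main contribution is the lower bound. A random projection converts Gaussian width into entropy, and a rounding step makes the projected voters bounded. Rounding distorts distances, which we repair with Milman's $M$-ellipsoid. We then compute the rate for symmetric separable convex constraints. These include caps, weighted $\ell_p$-balls and divergence-type balls around a nonuniform prior.

Section 2 gives the background, Section 3 the algorithm and Section 4 the lower bounds. Section 5 computes explicit rates. All proofs are in the appendices.

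## 2 Notations and Background

### 2.1 Preliminaries

The sample $S$ consists of $m$ independent examples from a distribution $D$ on $\mathcal X\times\{-1,1\}$. The voters $h_1,\dots,h_n:\mathcal X\to[-1,1]$ do not depend on $S$. A distribution $Q$ on the voters and their opposites defines the signed weights $w_j=Q(h_j)-Q(-h_j)$. Its vote is the sign of
$$f_w=\sum_{j=1}^n w_jh_j .$$
The vectors $w$ obtained in this way fill the unit ball $B_1^n$ of $\ell_1^n$.

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $B_2^d$ for the Euclidean unit ball. The letter $\gamma$ denotes a standard Gaussian vector and $g$ a standard Gaussian variable. The Gaussian width of a set $T$ is $\Gamma(T)=\mathbb E\sup_{t\in T}\langle\gamma,t\rangle$. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such factors.

**Definition 1** The quadratic risk and the $C$-bound of a square-integrable function $f$ are
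$$L_D(f)=\mathbb E_D(y-f(x))^2,\qquad C_D(f)=\inf_{t\in\mathbb R}L_D(tf)=1-\frac{(\mathbb E_D\,yf(x))^2}{\mathbb E_D f(x)^2},$$
with $C_D(0)=1$. The empirical quadratic risk is denoted by $L_S$.

**Theorem 1 (Lacasse et al., 2007; Laviolette et al., 2011)** *If $\mathbb E_D\,yf(x)>0$, then $\Pr_D(yf(x)\le0)\le C_D(f)$.*

Clearly $C_D\le L_D$. With $\eta(x)=\mathbb E[y\mid x]$, we also have $C_D(\eta)=L_D(\eta)$ and
$$L_D(f)-L_D(\eta)=\|f-\eta\|_{L^2}^2\ \ge\ \inf_t\|tf-\eta\|_{L^2}^2=C_D(f)-C_D(\eta).\tag{1}$$

**Definition 2** A *constraint* is a compact set $W\subset B_1^n$ with at least two points. Its *minimax regret* is
$$\mathrm{Reg}_m(W)=\sup_{\mathcal X,\,h_1,\dots,h_n}\ \inf_{\hat f}\ \sup_D\Big[\mathbb E\,L_D(\hat f)-\min_{w\in W}L_D(f_w)\Big],$$
where $\hat f$ ranges over all learning algorithms, whose output need not be a vote.

### 2.2 P-MinCq and Known Rates

Let $\mathbf P=(P_1,\dots,P_n)$ be a probability vector. The distribution $Q$ is $\mathbf P$-aligned if $Q(h_j)+Q(-h_j)=P_j$ for all $j$. In terms of signed weights, this is the constraint
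$$W_{\mathbf P}=\{w:\ |w_j|\le P_j\text{ for all }j\}.$$
P-MinCq minimizes the empirical second moment of the margin over $W_{\mathbf P}$, with the first moment fixed at a value $\mu$. We have $L_S(f)=1-2\mathbb E_S\,yf+\mathbb E_Sf^2$. Least squares over $W_{\mathbf P}$ is therefore P-MinCq, with $\mu\ge0$ chosen to minimize the optimal second moment minus $2\mu$.

Without prior knowledge, $W=B_1^n$. When $\ln(2n)\le m$, the optimal rate is then
$$\frac nm\ \text{ if }n\le\sqrt m,\qquad\sqrt{\frac{\ln(en/\sqrt m)}m}\ \text{ otherwise},\tag{2}$$
and least squares attains it (Tsybakov, 2003; Lecué, 2013).

## 3 Generalization of P-MinCq to Arbitrary Constraints

### 3.1 The critical radius of a constraint

Let $\mathcal U$ be the set of matrices with $n$ columns, each of Euclidean norm at most one, and any finite number of rows.

**Definition 3** For a compact $W\subset\mathbb R^n$ with at least two points, put
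$$\omega(r)=\sup_{U\in\mathcal U,\ w_0\in W}\Gamma\big(U(W-w_0)\cap rB_2\big).$$
The *critical radius* $r_m=r_m(W)$ is the positive solution of $\omega(r)=\sqrt m\,r^2$.

The function $\omega$ is finite, positive and nondecreasing. Replacing $U$ by $\theta U$ shows that $\omega(\theta r)\ge\theta\omega(r)$ for $0<\theta\le1$. Hence $\omega$ is continuous and $\omega(r)/r$ is nonincreasing, so the solution exists and is unique.

### 3.2 The quadratic program

Algorithm 1 applies the $Q$-aggregation criterion (Dai et al., 2012; Lecué and Rigollet, 2014) to the set of all admissible votes.

> **Algorithm 1** Learning a vote under the constraint $W$
>
> **input** A sample $S$, the voters, a constraint $W$.
>
> **Solve**, over probability measures $\pi$ on $W$ with mean $\bar w_\pi$,
> $$\hat\pi\in\operatorname*{argmin}_\pi\ \tfrac12L_S(f_{\bar w_\pi})+\tfrac12\,\mathbb E_{w\sim\pi}L_S(f_w).$$
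> **output** The weights $\hat w=\bar w_{\hat\pi}$.

The criterion is at least $L_S(f_{\bar w_\pi})$, with equality for point masses. For convex $W$, the algorithm is thus exactly least squares over $W$. In general, its output lies in the convex hull of $W$.

**Theorem 2** *For every constraint $W$, all voters and every $D$, Algorithm 1 satisfies*
$$\mathbb E\,C_D(f_{\hat w})\le\mathbb E\,L_D(f_{\hat w})\le\min_{w\in W}L_D(f_w)+C\,r_m(W)^2 .$$

*Proof* See Appendix A.2. It combines the usual analysis of $Q$-aggregation with the offset symmetrization of Liang et al. (2015). Related local bounds appear in Mourtada et al. (2023).

## 4 Minimax Lower Bounds

### 4.1 From Gaussian width to Euclidean balls

Classical lower bounds use orthogonal or nearly orthogonal voters. These do not suffice here. With uniform caps and $n\ge m$ orthonormal voters, every admissible vote has squared norm at most $1/n$, yet the minimax regret turns out to be of order $m^{-1/2}$. Hard voters must be correlated. The next proposition builds them by the random projection used in Gordon's (1985) proof of Dvoretzky's theorem.

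**Proposition 1** *Let $T\subset\mathbb R^n$ be compact, $U\in\mathcal U$, $r>0$ and $k\ge300\ln(2n)$. Suppose that $UT\subset rB_2$ and $0.9\,r\sqrt k\le\Gamma(UT)\le r\sqrt k$. Then some $A\in\mathcal U$ with $d=\lfloor k/16\rfloor$ rows satisfies*
$$rB_2^d\subset\operatorname{conv}(AT)\subset3rB_2^d .$$
*Moreover, $T$ contains at least $e^{d/144}$ points whose images under $A$ are at mutual distances in $[r/2,6r]$.*

*Proof* See Appendix A.3.

### 4.2 Optimality of least squares for convex constraints

We can now state the main result.

**Theorem 3** *There are universal constants $c,C_0>0$ with the following property. Let $W$ be a convex constraint with $m\,r_m(W)^2\ge C_0\ln(2n)$. Then there exist voters with values in $[-1,1]$, a marginal distribution and a finite set $T\subset W$ such that every algorithm satisfies*
$$\max_{w\in T}\ \mathbb E_{S\sim D_w^m}\big[C_{D_w}(\hat f)-C_{D_w}(f_w)\big]\ \ge\ c\,r_m(W)^2 .$$
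*Here $D_w$ has the given marginal and regression function $f_w$. In particular, $\mathrm{Reg}_m(W)\ge c\,r_m(W)^2$.*

*Proof* See Appendix A.4.

The rate also has a description without Gaussian variables. Define
$$\rho_d(W)=\sup\{\rho\ge0:\ \rho B_2^d\subset A(W-W)\text{ for some }A\in\mathcal U\text{ with }d\text{ rows}\}.$$
Let $\mathrm{Reg}^{\rm LS}_m(W)$ be the expected regret of least squares over $W$, in the worst case over voters and distributions.

**Corollary 1** *For every convex constraint $W$, with $\tau=\ln(2n)/m$,*
$$\mathrm{Reg}_m(W)+\tau\ \asymp\ \mathrm{Reg}^{\rm LS}_m(W)+\tau\ \asymp\ r_m(W)^2+\tau\ \asymp\ \sup_{d\ge1}\min\Big\{\frac dm,\rho_d(W)^2\Big\}+\tau .$$

*Proof* See Appendix A.4.

The quantity $\min\{d/m,\rho^2\}$ is the usual rate of linear regression on a $d$-dimensional ball of radius $\rho$. Up to $\tau$, a convex constraint is as hard as the hardest such problem that it can imitate.

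The order of the threshold in Theorem 3 cannot be lowered. Take $W=tB_1^n$ with $t=\delta\sqrt\tau$ and $\delta$ small. For $r\ge t$ we have $\omega(r)\asymp t\sqrt{\ln(2n)}$, so $r_m^2\asymp\delta\tau$. When $\eta=f_w$, however, the zero function has excess risk at most $t^2=\delta^2\tau$.

### 4.3 Nonconvex constraints

Without convexity, our construction of bounded voters loses a logarithm. There is no such loss in the fixed-design model. In that model, one observes $y=\theta+\gamma\in\mathbb R^m$, and the voters are the columns of a matrix $H\in\mathbb R^{m\times n}$, each of norm at most $\sqrt m$. Put
$$\mathrm{Reg}^{\rm fix}_m(W)=\sup_H\inf_{\hat\theta}\sup_\theta\frac1m\Big[\mathbb E|\hat\theta-\theta|^2-\min_{w\in W}|Hw-\theta|^2\Big].$$

**Theorem 4** *Let $W\subset\mathbb R^n$ be compact, with $m\,r_m(W)^2\ge C_0\ln(2n)$.*

*(i) If $W\subset B_1^n$, then $c\,r_m^2/\ln(2m)\le\mathrm{Reg}_m(W)\le C\,r_m^2$.*

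*(ii) If $r_m\le1$, then $\mathrm{Reg}^{\rm fix}_m(W)\asymp r_m^2$.*

*In both cases Algorithm 1 attains the upper bound.*

*Proof* See Appendix A.5.

## 5 Instantiation for Separable Constraints

### 5.1 An explicit formula

Call a constraint *separable* if it has the form
$$W=\Big\{w:\ \sum_j\varphi_j(|w_j|)\le1\Big\},$$
where each $\varphi_j:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $\varphi_j(0)=0$. For $\lambda>0$ define
$$F_{j,\lambda}(t)=\sup_{u\ge0}\big[\sqrt m\,u|t|-\lambda\varphi_j(u)\big],\qquad \Lambda=\inf_{\lambda>0}\Big[\lambda+\sum_{j=1}^n\mathbb E\min\{1,F_{j,\lambda}(g)\}\Big].$$
This expression involves only one-dimensional integrals.

**Theorem 5** *For every separable constraint, $m r_m^2/14\le\Lambda\le63\,m r_m^2+27$. Consequently,*
$$\mathrm{Reg}_m(W)+\frac{\ln(2n)}m\asymp\frac{\Lambda+\ln(2n)}m .$$

*Proof* See Appendix A.6.

For the weighted ball $\sum_j|w_j|/b_j\le1$, with $0<b_j\le1$, we obtain
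$$\Lambda=\inf_\lambda\Big[\lambda+\sum_j\Pr(\sqrt m\,b_j|g|>\lambda)\Big].$$
When all $b_j=1$, the ratio $\Lambda/m$ is of the order given in (2). For the $\chi^2$-type ball $\sum_jw_j^2/P_j\le a$, with $0<a\le1$, we obtain
$$\Lambda\asymp\inf_\lambda\Big[\lambda+\sum_j\min\{1,maP_j/\lambda\}\Big].$$

### 5.2 The value of a prior $\mathbf P$

For aligned votes the additive term can be removed.

**Corollary 2** *For every $n$, $m$ and $\mathbf P$,*
$$\mathrm{Reg}_m(W_{\mathbf P})\asymp\mathrm{Reg}^{\rm LS}_m(W_{\mathbf P})\asymp\sum_{j=1}^n\min\Big\{\frac1m,\frac{P_j}{\sqrt m}\Big\}.$$

*Proof* See Appendix A.6.

A voter with $P_j\ge m^{-1/2}$ costs as much as a free parameter, and the others cost in proportion to their prior weight. Take $n=m$. Unconstrained votes have regret of order $\sqrt{\ln m/m}$. The uniform prior of MinCq gives $m^{-1/2}$, and so does the harmonic prior $P_j\propto1/j$ of Bellet et al. (2014). A prior $P_j\propto j^{-a}$ with fixed $a>1$ gives the faster rate $m^{-1+1/(2a)}$.

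## 6 Conclusion and Future Research

Up to universal constants and the additive term $\ln(2n)/m$, a single quantity gives the worst-case quadratic regret of every convex constraint on a majority vote, and least squares attains it.

Several questions remain. We do not know whether the logarithm in Theorem 4(i) is necessary, and we have no general formula below the level $\ln(2n)/m$. The constants in Theorem 3 are far too poor for numerical use. Our lower bounds concern the quadratic risk and the $C$-bound, not the classification error. Finally, voters built from the training sample, such as nearest neighbor classifiers, are covered only after splitting the sample.

## A Appendices

### A.1 Tools

If $F$ is $\sigma$-Lipschitz, then $\operatorname{Var}F(\gamma)\le\sigma^2$ and $\Pr(F(\gamma)-\mathbb EF(\gamma)>s)\le e^{-s^2/(2\sigma^2)}$. In dimension $d$, $\mathbb E|\gamma|\ge\max\{\sqrt{d-1},\sqrt{d/2}\}$. A finite set $T\subset rB_2$ satisfies $\Gamma(T)\le r\sqrt{2\ln|T|}$. We also use the following results.

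**Theorem 6 (Gordon, 1985, 1988)** *Let $G$ be a matrix with $d$ rows and independent standard Gaussian entries, and let $T\subset rB_2$ be compact and nonempty. Then*
$$\mathbb E\max_{t\in T}|Gt|\le\Gamma(T)+r\sqrt d,\qquad \mathbb E\min_{|\theta|=1}\max_{t\in T}\langle\theta,Gt\rangle\ge\Gamma(T)-r\sqrt d .$$
*If all points of $T$ have norm $r$, then also $\mathbb E\min_{t\in T}|Gt|\ge r\sqrt{d-1}-\Gamma(T)$.*

These three random variables are $r$-Lipschitz in $G$. By Chebyshev's inequality, each is within $2r$ of its mean with probability at least $3/4$.

**Theorem 7 ($M$-ellipsoid; Milman, 1986; Milman and Pajor, 2000)** *There is a universal $\beta\ge1$ with the following property. For every nonempty compact convex $K\subset\mathbb R^N$, there is a centered, possibly degenerate, ellipsoid $\mathcal E$ such that each of $K$ and $\mathcal E$ is covered by at most $e^{\beta N}$ translates of the other.*

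**Theorem 8 (Contraction; Meir and Zhang, 2003)** *Let $\varepsilon_i$ be independent uniform signs and let $\psi_i$ be $L$-Lipschitz. For bounded real functions $b,a_i$ of a parameter $\theta$,*
$$\mathbb E\sup_\theta\Big[b(\theta)+\sum_i\varepsilon_i\psi_i(a_i(\theta))\Big]\le\mathbb E\sup_\theta\Big[b(\theta)+L\sum_i\varepsilon_ia_i(\theta)\Big].$$

**Theorem 9 (Šidák, 1967)** *For a centered Gaussian vector $(g_j)$ and $t_j\ge0$, $\Pr(\forall j,\ |g_j|\le t_j)\ge\prod_j\Pr(|g_j|\le t_j)$.*

**Theorem 10 (Talagrand, 1996)** *If a law $\nu$ has Kullback–Leibler divergence $K$ from the standard Gaussian law, there is a coupling of $\gamma$ and $\gamma'\sim\nu$ with $\mathbb E|\gamma-\gamma'|^2\le2K$.*

### A.2 Proof of Theorem 2

**Lemma 1** *Let $k=mr_m^2$, $U\in\mathcal U$, $w_0\in W$ and $T=\sqrt m\,U(W-w_0)$. For $a\ge1$,*
$$\mathbb E\sup_{t\in T}\big[a\langle\gamma,t\rangle-|t|^2\big]\le Ca^3k .$$

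*Proof* For $l\ge0$, let $Z_l$ be the supremum of $\langle\gamma,t\rangle$ over $T\cap2^l\sqrt k\,B_2$. Since $\omega(r)/r$ is nonincreasing, $\mathbb EZ_l\le\sqrt m\,\omega(2^lr_m)\le2^lk$.

Let $\sigma_l$ be the largest norm in this set. The set contains $0$, so $Z_l\ge0$ and $\mathbb EZ_l\ge\sigma_l/\sqrt{2\pi}$. As $Z_l$ is $\sigma_l$-Lipschitz, concentration gives $\mathbb EZ_l^3\le C(\mathbb EZ_l)^3\le C8^lk^3$.

Split $T$ into dyadic shells and use $(z-b)_+\le z^3/b^2$ for $z\ge0$, $b>0$. The supremum in the lemma is at most
$$aZ_0+\sum_{l\ge1}(aZ_l-4^{l-1}k)_+\le aZ_0+\sum_{l\ge1}\frac{a^3Z_l^3}{16^{l-1}k^2}.$$
Taking expectations proves the claim. ∎

Let $w^*$ minimize $L_D(f_w)$ over $W$, and put $\xi=y-f_{w^*}(x)$. For a probability measure $\pi$ on $W$, define the following functions of $(x,y)$:
$$\bar f_\pi=f_{\bar w_\pi-w^*},\qquad e_\pi=\mathbb E_{w\sim\pi}f_{w-w^*}^2,\qquad\Delta_\pi=(\xi-\bar f_\pi)^2-\xi^2 .$$

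Along the segment from $\hat\pi$ to the point mass at $w^*$, the criterion of Algorithm 1 is a quadratic polynomial. Its leading coefficient is $\frac12\mathbb E_S\bar f_{\hat\pi}^2$, and its derivative at $\hat\pi$ is nonnegative. Its total increase along the segment is therefore at least $\frac12\mathbb E_S\bar f_{\hat\pi}^2$. This increase equals $\mathbb E_S[2\xi\bar f_{\hat\pi}-\frac12\bar f_{\hat\pi}^2-\frac12e_{\hat\pi}]$, so
$$\mathbb E_S\Delta_{\hat\pi}\le-\tfrac12\mathbb E_Se_{\hat\pi}.\tag{3}$$

The regret is $\mathbb E_D\Delta_{\hat\pi}$. By (3), it is at most
$$\sup_\pi\Big[(\mathbb E_D-\mathbb E_S)\big(\Delta_\pi+\tfrac14e_\pi\big)-\tfrac14(\mathbb E_D+\mathbb E_S)e_\pi\Big].$$
Replace $\mathbb E_D$ by the mean over an independent copy of $S$, using Jensen's inequality, and exchange corresponding examples at random. The expected regret is then at most
$$\frac2m\,\mathbb E\sup_\pi\sum_i\Big[\varepsilon_i\Delta_\pi-\frac{e_\pi}8\Big](x_i,y_i)+\frac2m\,\mathbb E\sup_\pi\sum_i\Big[\varepsilon_i\frac{e_\pi}4-\frac{e_\pi}8\Big](x_i).$$

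In the first term, $\Delta_\pi$ is a $4$-Lipschitz function of $\bar f_\pi$, because $|\xi-\bar f_\pi|\le2$. After applying Theorem 8, the expression is linear in $\pi$, so point masses suffice. The second term is already linear in $\pi$, and $s\mapsto s^2/4$ is $4$-Lipschitz on $[-2,2]$. Each of the two terms is thus at most
$$\frac2m\,\mathbb E\sup_{w\in W}\sum_i\Big[4\varepsilon_if_{w-w^*}(x_i)-\tfrac18f_{w-w^*}(x_i)^2\Big].$$
By Jensen's inequality, replacing $\varepsilon_i$ with $\sqrt{\pi/2}\,\gamma_i$ can only increase this quantity. Conditionally on the sample, Lemma 1 applies with $U=(h_j(x_i)/\sqrt m)_{i,j}$ and $a=32\sqrt{\pi/2}$. This gives the bound $Cr_m^2$. ∎

### A.3 Proof of Proposition 1

Let $G$ be a Gaussian matrix with $d$ rows, and let $u_j$ be the columns of $U$. We have $\sqrt d\le\sqrt k/4$ and $\sqrt k\ge14$. By Theorem 6 and Gaussian concentration, each of the following events has probability at least $3/4$:
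$$\min_{|\theta|=1}\max_{v\in T}\langle\theta,GUv\rangle\ge0.65\,r\sqrt k-2r\ge\tfrac12r\sqrt k,$$
$$\max_{v\in T}|GUv|\le1.25\,r\sqrt k+2r\le\tfrac32r\sqrt k,$$
$$\max_j|Gu_j|\le\sqrt d+\sqrt{2\ln(4n)}\le\tfrac12\sqrt k .$$
Fix $G$ in their intersection and put $A=2GU/\sqrt k$. The third event gives $A\in\mathcal U$, and the second gives $AT\subset3rB_2^d$. By the first, the support function of $AT$ is at least $r$ on the unit sphere, so $rB_2^d\subset\operatorname{conv}(AT)$.

Let $T_0$ be a maximal $(r/2)$-separated subset of $AT$. Then
$$r\,\mathbb E|\gamma|\le\Gamma(AT)\le3r\sqrt{2\ln|T_0|}+\tfrac r2\,\mathbb E|\gamma| .$$
Since $\mathbb E|\gamma|\ge\sqrt{d/2}$, we get $\ln|T_0|\ge d/144$. ∎

### A.4 Proof of Theorem 3 and Corollary 1

We start with a version of Fano's method for the $C$-bound.

**Lemma 2** *Fix a marginal distribution and voters with values in $[-1,1]$. Let $T\subset B_1^n$ be finite, $s>0$ and $\kappa\ge1$. Suppose that*
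$$s\le\|f_w-f_{w'}\|_{L^2}\le\kappa s\quad(w\ne w'\in T),\qquad\ln|T|\ge\max\{ms^2/\kappa,\ 8\ln(3\kappa)\}.$$
*After the voters are multiplied by $\alpha=\kappa^{-3/2}/3$, every algorithm has expected excess $C$-bound at least $\alpha^2s^2/32$ under some $D_w$, $w\in T$.*

*Proof* The regression functions $\eta_w=\alpha f_w$ are bounded by $1/2$. For two sign variables with means $a,b\in[-\frac12,\frac12]$,
$$\mathrm{KL}\le\chi^2=\frac{(a-b)^2}{1-b^2}\le\frac43(a-b)^2.\tag{4}$$
Draw $w$ uniformly from $T$. The mutual information between $w$ and $S$ is at most the largest pairwise divergence, so $I\le\frac43m\alpha^2\kappa^2s^2\le\frac14\ln|T|$.

List the points $w'\in T$ for which $\eta_{w'}$ is within $\alpha s/4$ of the span of $\hat f$. The projections of these functions on the span are at mutual distances in $[\alpha s/2,\alpha\kappa s]$. The list thus has at most $1+2\kappa\le3\kappa$ elements.

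Let $p$ be the probability that $w$ is in the list. If $w$ were independent of $S$, this probability would be at most $3\kappa/|T|$. Data processing therefore gives $I\ge p\ln(|T|/(3\kappa))-\ln2$, and so $p\le3/7$. By (1), the excess $C$-bound is at least $(\alpha s/4)^2$ whenever $w$ is not in the list. ∎

**Step 1: a Euclidean ball.** The set $V=W-W$ is convex and symmetric. Let
$$\omega_0(r)=\sup_{U\in\mathcal U}\Gamma(UV\cap rB_2).$$
As in Section 3.1, the equation $\omega_0(r)=\sqrt m\,r^2$ has a unique positive solution $r$. Since $\omega_0\ge\omega$, we have $r\ge r_m$. Put $k=mr^2$, so that $\omega_0(r)=r\sqrt k$.

We prove the lower bound $cr^2$, assuming only that $k\ge C_0\ln(2n)$ for a large universal $C_0$. Choose $U$ attaining at least $0.9\,\omega_0(r)$, and apply Proposition 1 to the convex set $\{v\in V:|Uv|\le r\}$. We obtain $A\in\mathcal U$ with $d=\lfloor k/16\rfloor$ rows and
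$$rB_2^d\subset AV.\tag{5}$$

**Step 2: bounded voters.** We use the rounding of Rietz (1974). Let $a_j$ be the columns of $A$. Take $x$ standard Gaussian in $\mathbb R^d$ and set
$$h_j(x)=|a_j|\operatorname{sign}\langle a_j,x\rangle,\qquad\|v\|=\|f_v\|_{L^2}.$$
We have $\mathbb E[f_v(x)x]=\sqrt{2/\pi}\,Av$. The coordinates of $x$ are orthonormal, so Bessel's inequality gives
$$|Av|\le2\|v\|.\tag{6}$$
No reverse inequality is available, so a packing of the ball in (5) may lift to a set of very large diameter. The next two steps find a packing of diameter $O(r)$.

**Step 3: reduction to dimension $O(d)$.** Let $U_0$ be the square root of the Gram matrix of the new voters. Then $\|v\|=|U_0v|$ and $U_0\in\mathcal U$. Because $\omega_0$ is a supremum over all of $\mathcal U$,
$$\Gamma(U_0V\cap rB_2)\le r\sqrt k .$$
Let $G$ be a Gaussian matrix with $N'=\lceil16k\rceil$ rows, and put $M=GU_0/\sqrt{N'}$. Apply the first bound of Theorem 6 to $U_0V\cap rB_2$, and the last bound to its points of norm $r$, if there are any. Since $k$ is large, some realization of $G$ satisfies, for all $v\in V$,
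$$\|v\|\le r\ \Rightarrow\ |Mv|\le2r,\qquad\|v\|=r\ \Rightarrow\ |Mv|\ge r/2 .$$

Define $Jv=(Av,Mv)\in\mathbb R^N$, where $N=d+N'\le300d$. Any $v\in V$ with $\|v\|>r$ can be scaled down to norm $r$ within $V$. Together with (6), this gives, for all $v\in V$,
$$\|v\|\le\max\{r,2|Jv|\},\qquad|Jv|>4r\ \Rightarrow\ \|v\|>r.\tag{7}$$

**Step 4: a local packing.** Let $\mathcal E$ be the ellipsoid given by Theorem 7 for $K=JW$. With $b=300\beta$, each of $K$ and $\mathcal E$ is covered by at most $e^{bd}$ translates of the other. Put
$$\delta=\tfrac12e^{-2(3b+1)},\qquad R=5r/\delta .$$
We claim that $\mathcal E\cap RB_2^N$ contains at least $e^{(b+1)d}$ points with one of the following properties:

(a) their mutual distances are at least $5r$;

(b) their projections on the first $d$ coordinates are at mutual distances at least $\delta r$.

Let $E$ be the span of the principal axes of $\mathcal E$ whose half-length is at least $R$.

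Suppose first that $\dim E\ge d/2$. The ellipsoid contains the ball of radius $R$ in $E$. By comparison of volumes, a maximal $5r$-separated subset of this ball has at least $\delta^{-d/2}\ge e^{(b+1)d}$ points. This gives (a).

Suppose now that $\dim E<d/2$. Let $p_1:\mathbb R^N\to\mathbb R^d$ keep the first $d$ coordinates, and let $F$ be the orthogonal complement of $p_1E$ in $\mathbb R^d$. Then $\dim F\ge d/2$. Let $p$ be $p_1$ followed by the orthogonal projection on $F$.

Since $pE=\{0\}$ and $E$ is spanned by principal axes, we have $p\mathcal E=p(\mathcal E\cap E^\perp)$. Moreover, $\mathcal E\cap E^\perp\subset RB_2^N$. Choose a maximal subset of $\mathcal E\cap E^\perp$ whose images under $p$ are $\delta r$-separated, and let $q$ be its cardinality. Then $p\mathcal E$ is covered by $q$ balls of radius $\delta r$.

The set $K-K$ is covered by at most $e^{2bd}$ translates of $2\mathcal E$. By (5), $p(K-K)$ contains the ball of radius $r$ in $F$. This ball is therefore covered by at most $e^{2bd}q$ balls of radius $2\delta r$. Comparing volumes,
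$$q\ge e^{-2bd}(2\delta)^{-d/2}=e^{(b+1)d}.$$
As $|p_1z|\ge|pz|$ for all $z$, this gives (b). The claim is proved.

One of the translates of $K$ covering $\mathcal E$ contains at least $e^d$ of these points. Translate them back into $K$, and choose a preimage in $W$ for each. Call the resulting set $T$.

Let $v$ be a difference of two distinct points of $T$. Then $|Jv|\le2R$, so $\|v\|\le4R$ by (7). In case (a), (7) also gives $\|v\|>r$. In case (b), $|Av|\ge\delta r$, and (6) gives $\|v\|\ge\delta r/2$. In both cases,
$$|T|\ge e^d,\qquad\frac{\delta r}2\le\|w-w'\|\le\frac{20r}\delta\quad(w\ne w'\in T).$$

**Step 5: conclusion.** Take $s=\delta r/2$ and $\kappa=40/\delta^2$. Then $ms^2/\kappa\le k/40\le d$. Since $\delta$ is universal, $d\ge8\ln(3\kappa)$ when $C_0$ is large. Lemma 2 gives the lower bound $cr^2\ge cr_m^2$ for the excess $C$-bound. By (1), the same bound holds for the regret. This proves Theorem 3. ∎

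**Proof of Corollary 1.** Keep $r$ as in Step 1, and write $\psi=\sup_d\min\{d/m,\rho_d^2\}$. Theorem 2 gives
$$\mathrm{Reg}_m\le\mathrm{Reg}_m^{\rm LS}\le Cr_m^2\le Cr^2 .$$
If $0<\rho<\rho_d$ and $\rho^2\le d/(2m)$, then $\omega_0(\rho)\ge\rho\sqrt{d/2}\ge\sqrt m\,\rho^2$, so $\rho\le r$. Hence $\psi\le2r^2$.

All four quantities in the corollary are nonnegative. If $r^2<C_0\tau$, they are all $O(\tau)$. Otherwise, Steps 1–5 give $\mathrm{Reg}_m\ge cr^2$, and (5) gives $\psi\ge cr^2$. ∎

### A.5 Proof of Theorem 4

Put $r=r_m$ and $k=mr^2$. Choose $U$ and $w_0$ attaining at least $0.9\,\omega(r)$, and apply Proposition 1 to $\{v\in W-w_0:|Uv|\le r\}$. We obtain $A\in\mathcal U$ with $d=\lfloor k/16\rfloor$ rows and a set $T\subset W$ such that
$$\ln|T|\ge d/144\ge k/5000,\qquad r/2\le|A(w-w')|\le6r\quad(w\ne w'\in T).$$

**Part (i).** The upper bound is Theorem 2. Since $W\subset B_1^n$, we have $r\sqrt k=\omega(r)\le2\sqrt{2\ln(2n)}$. Thus $m^{-1/2}\le r\le1$.

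Let $\ell=2\sqrt{\ln(8/r)}$, and let $x$ be standard Gaussian in $\mathbb R^d$. Define $h_j(x)$ by clipping $\langle a_j,x\rangle/\ell$ to $[-1,1]$. Since $\mathbb E(|g|-\ell)_+^2\le e^{-\ell^2/2}$, every $v$ with $\|v\|_1\le2$ satisfies
$$\big\|\ell f_v-\langle Av,\cdot\rangle\big\|_{L^2}\le2e^{-\ell^2/4}=r/4 .$$
The votes indexed by $T$ are therefore at mutual distances in $[s,25s]$, where $s=r/(4\ell)$. Lemma 2 applies with $\kappa=5000$ when $C_0$ is large. It gives a regret of at least $cr^2/\ell^2$, and $\ell^2\le C\ln(2m)$.

**Part (ii).** Let $w^*$ minimize $|Hw-\theta|$ over $W$. Inequality (3) is algebraic and holds for real labels. With $\bar t=H(\hat w-w^*)$, it gives
$$|H\hat w-\theta|^2-|Hw^*-\theta|^2\le2\langle\gamma,\bar t\rangle-\tfrac12\mathbb E_{w\sim\hat\pi}|H(w-w^*)|^2\le\tfrac12\sup_{t\in H(W-w^*)}\big[4\langle\gamma,t\rangle-|t|^2\big].$$
Lemma 1 yields the upper bound.

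For the lower bound, $r\le1$ implies $d\le m$. Let $H$ be $\alpha\sqrt m\,A$ padded with zero rows, and consider $\theta=Hw$ for $w\in T$. These vectors are $(\alpha\sqrt k/2)$-separated. The divergences between the corresponding observations are at most $18\alpha^2k$, which is at most $\frac14\ln|T|$ for a small universal $\alpha$. Fano's inequality gives a regret of at least $c\alpha^2k/m=c\alpha^2r^2$. ∎

### A.6 Proof of Theorem 5 and Corollary 2

Put $k=mr_m^2$, so that $\sqrt m\,\omega(r_m)=k$. For a given $\lambda$, write $F_j=F_{j,\lambda}$, $s_j=\mathbb E\min\{1,F_j(g)\}$ and $\sigma=\sum_js_j$. Each $F_j$ is nonnegative, even and nondecreasing in $|t|$.

**Upper bound on $k$.** The use of Šidák's inequality below follows an idea of Gluskin (1989). Fix $\lambda>0$, $w_0\in W$ and $U\in\mathcal U$ with columns $u_j$. Call $j$ heavy if $s_j\ge1/2$, and light otherwise. There are at most $2\sigma$ heavy indices. Let $\Pi$ be the projection on the orthogonal complement of the heavy columns, and set
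$$\Phi(z)=\sum_{j\text{ light}}F_j(\langle u_j,\Pi z\rangle).$$
Each $e^{-F_j}$ is a mixture of indicators of symmetric intervals, and each $\langle u_j,\Pi\gamma\rangle$ has variance at most one. Theorem 9 therefore gives
$$\mathbb Ee^{-\Phi(\gamma)}\ge\prod_{j\text{ light}}\mathbb Ee^{-F_j(g)}\ge\prod_{j\text{ light}}(1-s_j)\ge e^{-2\sigma}.$$

Let $\nu$ have density proportional to $e^{-\Phi}$ with respect to the Gaussian law. Its divergence from that law and the mean $\mathbb E_\nu\Phi$ are nonnegative, and their sum is $-\ln\mathbb Ee^{-\Phi(\gamma)}\le2\sigma$. By Theorem 10, we can couple $\gamma$ and $\gamma'\sim\nu$ so that
$$\mathbb E|\gamma-\Pi\gamma'|^2=\mathbb E|\gamma-\Pi\gamma|^2+\mathbb E|\Pi(\gamma-\gamma')|^2\le2\sigma+4\sigma .$$

Every $v\in W-w_0$ can be written $v=2w$ with $w\in W$. If $|Uv|\le r_m$, the definition of $F_j$ gives
$$\sqrt m\langle\gamma,Uv\rangle\le\sqrt k\,|\gamma-\Pi\gamma'|+2\sum_{j\text{ light}}\sqrt m\,|w_j|\,|\langle u_j,\Pi\gamma'\rangle|\le\sqrt k\,|\gamma-\Pi\gamma'|+2\lambda+2\Phi(\gamma').$$
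Take the supremum over $v$, then the expectation, then the supremum over $U$ and $w_0$. We get
$$k\le\sqrt{6k\sigma}+2\lambda+4\sigma\le k/2+2\lambda+7\sigma .$$
Since $\lambda$ was arbitrary, $k\le14\Lambda$.

**Lower bound on $k$.** Take $\lambda=3k$, $U=I$ and $w_0=0$. Define
$$b_j=\min\{1,F_j(\gamma_j)\}\,\mathbf 1\{|\gamma_j|\ge1\},\qquad Z=\sum_jb_j,\qquad z_j=\frac{b_j}{2\sqrt m\,\gamma_j}.$$
If $b_j>0$, some $u$ satisfies $\sqrt m\,u|\gamma_j|-\lambda\varphi_j(u)\ge b_j/2$. Then $u\ge|z_j|$ and $\lambda\varphi_j(u)/u\le\sqrt m\,|\gamma_j|$. Since $\varphi_j(u)/u$ is nondecreasing, $\lambda\varphi_j(|z_j|)\le b_j/2$. Thus
$$\sqrt m\langle\gamma,z\rangle=\frac Z2,\qquad\sum_j\varphi_j(|z_j|)\le\frac Z{6k},\qquad m|z|^2\le\frac Z4 .$$
On the event $\{Z\ge9k\}$, the vector $w=(6k/Z)z$ belongs to $W$, has norm at most $r_m$, and satisfies $\sqrt m\langle\gamma,w\rangle=3k$. Outside this event, take $w=0$. Since $\sqrt m\,\omega(r_m)=k$, it follows that $\Pr(Z\ge9k)\le1/3$.

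The $b_j$ are independent and lie in $[0,1]$, so $\operatorname{Var}Z\le\mathbb EZ$. If $\mathbb EZ>18k+8$, Chebyshev's inequality would give $\Pr(Z\ge9k)>1/2$. Hence $\mathbb EZ\le18k+8$.

Both factors in $b_j$ are nondecreasing in $|\gamma_j|$, so $\mathbb EZ\ge\Pr(|g|\ge1)\,\sigma\ge0.3\,\sigma$. Therefore $\Lambda\le3k+\sigma\le63k+27$. The last assertion of Theorem 5 follows from Corollary 1. ∎

**Proof of Corollary 2.** Put $\Lambda_0=\sum_j\min\{1,\sqrt mP_j\}$. The constraint $W_{\mathbf P}$ is separable, with $\varphi_j=0$ on $[0,P_j]$ and $\varphi_j=\infty$ elsewhere. Thus $F_{j,\lambda}(t)=\sqrt mP_j|t|$ and $\Lambda\le\Lambda_0$. Theorems 2 and 5 give the upper bound.

For the lower bound, we form disjoint groups of voters, each of prior mass at least $m^{-1/2}$. Every voter with $P_j\ge m^{-1/2}$ forms its own group. The others are packed greedily into groups of mass less than $2m^{-1/2}$, leaving a remainder of mass less than $m^{-1/2}$. The number $N$ of groups satisfies
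$$\sqrt m\ge N\ge\max\{1,(\Lambda_0-1)/2\}\ge\Lambda_0/3 .$$

Let $x$ be uniform on $\{-1,1\}^N$. Set every voter of group $l$ equal to $x_l/2$, and set the remaining voters to zero. For each $\zeta\in\{-1,1\}^N$, the function
$$\eta_\zeta(x)=\frac1{2\sqrt m}\sum_l\zeta_lx_l$$
is an admissible vote bounded by $1/2$.

By (4), the laws of two samples whose sign vectors differ in one coordinate have divergence at most $4/3$. By Pinsker's inequality, under a uniform $\zeta$ every guess of $\zeta_l$ is wrong with probability at least $(1-\sqrt{2/3})/2$. By Bessel's inequality, $\|\hat f-\eta_\zeta\|_{L^2}^2$ is at least $1/(4m)$ times the number of indices $l$ with $\operatorname{sign}\mathbb E_x[\hat f(x)x_l]\ne\zeta_l$. The regret is therefore at least $cN/m\ge c\Lambda_0/(3m)$. ∎
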